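# Recycling the early stopping data costs an iterated logarithm of worst-case coverage for kernel gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using $n$ hold-out points both to choose among $T$ training checkpoints and to calibrate a conformal interval can reduce coverage. Existing analyses bound the loss by order $\sqrt{\log T/n}$, ignoring the dependence among checkpoints. This paper determines how far that bound can be improved for kernel least squares, which includes linearized neural networks. We assume i.i.d. data with bounded outcomes, a stable constant learning rate, and tie-breaking noise of sufficiently small inverse-polynomial size. The number of checkpoints and the training sample size, which is at least $n$, grow polynomially with $n$. If training cycles through a bounded number of fixed batches, the worst-case loss at level $\alpha$ is $(2+o(1))\sqrt{\alpha(1-\alpha)\log\log T/n}$, as though there were only $\log^2T$ independent models. If single examples are instead reshuffled at every epoch, it is $(1+o(1))\sqrt{2\alpha(1-\alpha)\log T/n}$, so the union bound is sharp, including its constant.

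## 1 Introduction

Early stopping and split conformal inference both need hold-out data, and it is tempting to let them share one sample. Liang, Zhou and Sesia [1] call this the *naive benchmark*. It is not exactly valid, because the selected model has been favored by the observations that calibrate it. Their conformalized early stopping (CES) method restores validity, at the price of keeping every checkpoint until test time.

Their study leaves a gap between theory and experiment. The naive benchmark usually behaves like CES, yet its theoretical correction, a union bound over checkpoints, is too conservative to be useful. They attribute this to dependencies among the checkpoints that the available analyses cannot exploit [1, Section 2.2]. This raises the question of how much better a bound could be if it took into account that the candidates come from gradient descent.

This paper answers that question, with exact leading constants, for kernel least squares trained for polynomially many epochs. The answer depends on the optimizer. With a few fixed batches and a little tie-breaking noise, the number of checkpoints $T$ can be replaced by about $\log^2T$, in any dimension, and no further improvement is possible to first order. With reshuffled single examples, $T$ cannot be replaced by any smaller power of $T$. Both lower bounds concern the actual pipeline: all data come from one distribution, the checkpoints are gradient iterates, and the stopping rule minimizes the hold-out squared error.

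Section 2 presents the setting and the upper bounds, Section 3 the matching examples, and Section 4 the limitations. All proofs are in the Appendices.

### Related Work

Yang and Kuchibhotla [2] bound the coverage loss after selection among $T$ models by $(\sqrt{\log(2T)/2}+1/3)/\sqrt n$, and [1] improves the dependence on $\alpha$. Zeng et al. [3] give similar bounds for finite and infinite parameter spaces, treating early stopping as a finite one. Liang, Zhu and Barber [4] remove the selection bias by modifying the prediction set. Patil, Wu and Tibshirani [5] study leave-one-out intervals along the least squares gradient path in high-dimensional asymptotics. We know of no earlier dimension-free coverage bound for this path that improves on $\sqrt{\log T/n}$, nor of matching lower bounds realized by an optimizer.

Several ideas are borrowed. The principle that a one-parameter family has complexity logarithmic in its number of oscillations is known from data-driven algorithm design [6]. Theorem 1 is a version with an expected count and a sharp constant. Counting zeros through Jensen's formula and anti-concentration is classical for random polynomials. The product $\log T\log(1/\epsilon)$ also governs the numerical rank of real Vandermonde matrices [7]. Lemma A1 adapts the numerical range analysis of products of projections [8, 9], with a logarithmic factor familiar from Kaczmarz iterations [10].

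## 2 Methods

### 2.1 The Naive Benchmark and Its Coverage Loss

Consider $m$ training points, $n$ hold-out points and one test point, all i.i.d. Each has the form $Z=(X,Y,\xi)$, where $\xi$ is an independent uniform variable on $[0,1]$ that breaks ties. Write $P$ for the law of $Z$ and $P_n$ for the hold-out empirical distribution.

Training produces regression functions $\mu_1,\ldots,\mu_T$, one per epoch. These are determined by the training data and the random seed, which we denote jointly by $\mathcal F$. For a noise level $\epsilon>0$, the nonconformity scores are

$$S_t(Z)=|Y-\mu_t(X)|+\epsilon\xi .\tag{1}$$

Assume $l=\lfloor\alpha(n+1)\rfloor\ge1$, and let $Q_t$ be the $l$-th largest hold-out score at epoch $t$. The conformal interval covers the test point when $S_t(Z)\le Q_t$, so its conditional miscoverage is

$$\alpha_t=\mathbb P\left[S_t(Z)>Q_t\mid\mathcal F,\text{ hold-out data}\right].$$

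The naive benchmark uses an epoch $\hat t$ that minimizes the hold-out squared error. Its *coverage loss* is $\mathbb E[\alpha_{\hat t}]-\alpha$.

The interval based on (1) lies inside the noiseless interval widened by $\epsilon$ on each side. Our lower bounds on coverage therefore also hold for that deterministic interval.

### 2.2 The Limitations of the Union Bound

Define

$$\Delta(K)=\sqrt{\frac{2\alpha(1-\alpha)\log K}{n}}.$$

To first order, this is the largest excess miscoverage among $K$ models with independent scores. The guarantee in [1, Appendix A1.2] is a coverage of approximately $(1-1/h)(1-\alpha-\Delta(hT))$, for any $h>1$. Thus, it charges for $T$ independent models even when consecutive checkpoints are nearly identical.

### 2.3 Preview of the Results

Let $\kappa$ be a positive semidefinite kernel, scaled to absorb a constant learning rate. Starting from $\mu_0=0$, a gradient step for the squared error on a batch $\mathcal B$ is

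$$\mu\leftarrow\mu+\sum_{j\in\mathcal B}\left(Y_j-\mu(X_j)\right)\kappa(X_j,\cdot).\tag{2}$$

This covers linear regression, last-layer training and networks linearized at initialization [11]. We call training *stable* if $\kappa(x,x)\le1$ for all $x$ and the Gram matrix of every batch has operator norm at most one.

Two schemes are compared. With *fixed batches*, the training data are partitioned once into $B$ batches, which are visited in the same order at every epoch. Full-batch gradient descent is the case $B=1$. With *reshuffling*, every epoch visits the examples one at a time, in a fresh uniformly random order.

Asymptotic statements refer to $n\to\infty$, with $\alpha\in(0,1)$ and arbitrary constants $c_0,c_1>0$ fixed, and

$$n\le m\le n^{c_1},\qquad n^{c_0}\le T\le n^{c_1},\qquad\epsilon\ge n^{-c_1}.\tag{3}$$

The *worst-case loss* is the supremum of the coverage loss over all distributions with $|Y|\le1$ and all kernels for which training is almost surely stable. Theorems 1–4 below combine as follows.

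**Corollary 1.** *Assume (3).*

*(a) With a constant number of fixed batches and $\epsilon\le1/n$, the worst-case loss is*

$$(1+o(1))\,\Delta(\log^2T)=(2+o(1))\sqrt{\frac{\alpha(1-\alpha)\log\log T}{n}}.$$

*If $B=1$ and $m,T\ge n^3$, the same holds for $\epsilon\le1/4$.*

*(b) With reshuffling and $\epsilon\le m^{-8}$, the worst-case loss is $(1+o(1))\,\Delta(T)$.*

### 2.4 Coverage Along Arbitrary Training Paths

We measure the dependence among checkpoints by how often two independent observations $Z,Z'$ exchange ranks during training. The *crossing number* is

$$D=\sum_{t=1}^{T-1}\mathbb P\Big[\big(S_t(Z)-S_t(Z')\big)\big(S_{t+1}(Z)-S_{t+1}(Z')\big)<0\ \Big|\ \mathcal F\Big].\tag{4}$$

Always $D<T$. Throughout, $C$ denotes a universal constant whose value may change.

**Theorem 1.** *Let $S_1,\ldots,S_T$ be any score functions determined by $\mathcal F$, each with a continuous distribution given $\mathcal F$. For $x\ge0$, put $\Lambda=\log(3+D)+x$. Given $\mathcal F$, with probability at least $1-6e^{-x}$,*

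$$\max_{t\le T}|\alpha_t-\alpha|\le\sqrt{\frac{2\alpha(1-\alpha)\Lambda}{n}}+\frac{C}{\sqrt n}+\frac{C\Lambda}{n}.$$

*Consequently,*

$$\mathbb E\Big[\max_{t\le T}|\alpha_t-\alpha|^2\ \Big|\ \mathcal F\Big]^{1/2}\le\Delta(3+D)+\frac C{\sqrt n}+\frac{C\log(3+D)}n.\tag{5}$$

This holds for any model and any stopping rule, and it applies equally to classification and outlier detection scores.

### 2.5 Coverage with Fixed Batches

**Theorem 2.** *Assume (2) is run stably with $B$ fixed batches, and the scores are given by (1). Let $L$ be the operator norm of the full training Gram matrix, and let $\Gamma=\sum_{j=1}^m|Y_j|$. Then, for every distribution,*

$$D\le C\,\big(2+L\lceil\log_2B\rceil\big)\,\log(2T)\,\log\left(2+\frac{T\Gamma}{\epsilon}\right).$$

Stability implies $L\le B$. Hence $D=O(\log^2T)$ under (3), when $B$ is constant and $|Y|\le1$.

The two logarithms have different origins. Predictions evolve analytically in $\log t$, so there are about $\log T$ time scales. Within one scale, each additional oscillation costs a constant factor in amplitude, so only about $\log(T\Gamma/\epsilon)$ oscillations can rise above the noise.

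## 3 Worst-Case Examples

### 3.1 Fixed Batches

The second logarithm in Theorem 2 requires delicate cancellations, which one might expect a random training sample to destroy. The next result shows that they survive, and that the usual stopping rule finds the resulting bad checkpoint.

**Theorem 3.** *Assume (3) and one of the following:*

*(a) the fixed batches are arbitrary and $\epsilon\le1/n$;*

*(b) $B=1$, $m,T\ge n^3$ and $\epsilon\le1/4$.*

*Then there are distributions with $|Y|\le1$ and kernels, depending on $n$, for which training is almost surely stable and the coverage loss is at least $(1-o(1))\Delta(\log^2T)$.*

Part (a) allows training and hold-out samples of comparable size, as in [1], but its checkpoints make nearly identical predictions. In part (b), the predictions differ by constant amounts, so the iterated logarithm is not an artifact of tiny perturbations.

### 3.2 Reshuffled Examples

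**Theorem 4.** *Assume (3) and $\epsilon\le m^{-8}$. There are distributions with $|Y|\le1$ and kernels, depending on $n$, for which training with batch size one is stable and:*

*(a) with reshuffling, the coverage loss is $(1+o(1))\Delta(T)$;*

*(b) if the examples are shuffled only once, the coverage loss is $O(\sqrt{\log\log T/n})$.*

The two parts use the same distribution, kernel, learning rate and batch size. Part (a) does not need the lower bound on $\epsilon$ in (3).

## 4 Discussion

The intuition of [1] is correct for kernel least squares with a few fixed batches, where dependence reduces the effective number of checkpoints to about $\log^2T$. However, no argument covering all stochastic gradient methods can improve the leading term $\Delta(T)$, even for models that are linear in their parameters. This gives a reason to prefer an exact method such as CES when little is known about the training path.

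Our results describe worst cases, and their constants are not tuned for small samples. Theorem 2 uses the linearity of (2), and so does not cover feature learning or other losses. Theorem 1 still applies there if the crossing number can be bounded. We have not determined the worst case for fixed batches with neither noise nor widening, or for reshuffling with large batches or constant noise.

## A1 Review of Classical Tools

**(T1) Chernoff and Bernstein.** For a fixed set $A$ of probability $p$, each of the following holds with probability at least $1-e^{-y}$:

$$(P-P_n)(A)\le\sqrt{2py/n},\qquad(P-P_n)(A)\le\sqrt{2p(1-p)y/n}+y/(3n).$$

**(T2) Crouzeix–Palencia [12].** For a matrix $M$ and a polynomial $f$, we have $\|f(M)\|\le(1+\sqrt2)\sup|f(\langle Mx,x\rangle)|$, with the supremum over complex unit vectors $x$.

**(T3) Jensen.** A polynomial $h$ with $h(0)\ne0$ has at most $\log_2(\max_{|s|\le2J}|h(s)|/|h(0)|)$ zeros in the disc $|s|\le J$.

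**(T4) Jackson and Markov [13].** There is a linear map from $C[0,1]$ to polynomials of degree at most $N$ that approximates each Lipschitz $f$ uniformly within $C\operatorname{Lip}(f)/N$. Every polynomial $p$ of degree at most $N$ satisfies $\sup|p'|\le2N^2\sup|p|$ on $[0,1]$. Testing against sign vectors extends both statements to vector-valued functions with the $\ell_1$ norm.

**(T5) Kolmogorov [14, Theorem 5.2.2].** Let $W$ be a sum of independent centered variables with total variance $\sigma^2$. If $x\to\infty$ and the summands are bounded by $o(\sigma/x)$, then $\mathbb P[W>x\sigma]=e^{-(1+o(1))x^2/2}$. Hence, for $K\to\infty$ independent copies with summands bounded by $o(\sigma/\sqrt{\log K})$, both $\max_kW_k$ and $\max_k|W_k|$ equal $(1+o_P(1))\sigma\sqrt{2\log K}$.

**(T6) Poincaré–Miranda [15].** Continuous functions $f_1,\ldots,f_K$ on $[0,1]^K$ have a common zero if each $f_k$ is positive on the face $s_k=0$ and negative on the face $s_k=1$.

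## A2 Auxiliary Lemmas

The first lemma shows that iterates with fixed batches slow down.

**Lemma A1.** *Let $0\preceq H_i\preceq I$ be Hermitian matrices with $\|\sum_{i=1}^BH_i\|\le L$. Put $M=(I-H_B)\cdots(I-H_1)$ and $R=2+L\lceil\log_2B\rceil$. Then $\|M^t(I-M)\|\le R/t$ for all integers $t\ge1$.*

The second constructs a sum of exponentials, with moderate coefficients, that visits nearly $\log^2n$ coordinate vectors one at a time.

**Lemma A2.** *Fix $c\in(0,1)$. For large $n$, there exist an integer $K\le\log^2n$ with $\log K=(2+o(1))\log\log n$, a set $\Omega\subset[n^{-c},1]$ with $|\Omega|\le\log^2n$, and vectors $\beta_\rho\in\mathbb R^K$ with $\sum_{\rho\in\Omega}\|\beta_\rho\|_1\le n^c$, such that $b(u)=\sum_{\rho\in\Omega}\beta_\rho e^{-\rho u}$ satisfies:*

*(i) $b(0)=b(1)=0$;*

*(ii) for every $u\ge0$, there are $k\le K$ and $s\in[0,1]$ with $\|b(u)-se_k\|_1=o(1)$;*

*(iii) for every $k\le K$, there is an integer $u\in[1,n^c]$ with $\|b(u)-e_k\|_1=o(1)$.*

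*The errors are uniform in $u$ and $k$.*

The third converts an under-represented set of high scores into a coverage loss.

**Lemma A3.** *Let $K\to\infty$ with $\log K=O(\log n)$. Fix $\gamma\in(0,1)$, and put $\Delta=\Delta(K)$ and $a=\alpha+(1-\gamma)\Delta$. Assume $\log(3+D)=O(\log K)$ almost surely, with a nonrandom constant. Assume also that, with probability tending to one, there is an upper level set $A=\{S_{\hat t}>s\}$ with*

$$P(A)=a+o(\Delta),\qquad(P-P_n)(A)\ge(1-o_P(1))\Delta.$$

*Then the coverage loss is at least $(1-\gamma-o(1))\Delta$.*

Each application of Lemma A3 works for every fixed $\gamma$. Letting $\gamma\to0$ sufficiently slowly then gives a loss of at least $(1-o(1))\Delta$.

## A3 Mathematical Proofs

**Proof of Theorem 1.** Condition on $\mathcal F$ and let $V_t(z)=P(S_t\ge S_t(z))$. Then $V_t(Z)$ is uniform, and $\alpha_t$ is the $l$-th smallest hold-out value of $V_t$. If $d_t$ is the $t$-th term of (4), then $\mathbb E|V_{t+1}(Z)-V_t(Z)|\le d_t$.

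Let $u>0$ be chosen below. We show that $\max_t\alpha_t\le\alpha+u$ with high probability, so we may assume $\alpha+u<1$. Put $A_t=\{V_t\le\alpha+u\}$.

For $k\ge0$, let $h_k=4^{-k}\Lambda^{-2}$ and group the epochs by the value of $\lfloor h_k^{-1}\sum_{s<t}d_s\rfloor$. These partitions are nested, and the $k$-th has at most $(3+D)4^k\Lambda^2$ blocks. Let $A_{t,k}$ be the intersection of the sets $A_s$ over the block containing $t$.

On $A_t\setminus A_{t,k}$, either $V_t$ lies within $\sqrt{h_k}$ below $\alpha+u$, or the total variation of $s\mapsto V_s$ over the block exceeds $\sqrt{h_k}$. That variation has mean at most $h_k$, so Markov's inequality gives

$$P(A_t\setminus A_{t,k})\le2\sqrt{h_k}=2^{1-k}/\Lambda.$$

Up to a null set, $A_t$ is therefore the disjoint union of $A_{t,0}$ and the sets $A_{t,k}\setminus A_{t,k-1}$ for $k\ge1$. The latter have probability at most $2^{2-k}/\Lambda$.

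Apply (T1) to all these sets, with $y_k=\Lambda+2\log\Lambda+2k\le(3+2k)\Lambda$ at level $k$. Use Bernstein's bound for $k=0$ and Chernoff's otherwise. The total failure probability is at most $e^{-x}\sum_k(4/e^2)^k\le3e^{-x}$. The levels $k\ge1$ contribute at most

$$\sum_{k\ge1}\sqrt{2^{3-k}(3+2k)/n}\le C/\sqrt n.$$

With $\sigma^2=\alpha(1-\alpha)$, the variance at level zero is at most $\sigma^2+u+2/\Lambda$. Hence, for $w=C/\sqrt n+\Lambda/n$ with $C$ large enough,

$$\max_t(P-P_n)(A_t)\le\sqrt{2(\sigma^2+u)y_0/n}+w-2/n.$$

Choose $u=\sqrt{2\sigma^2y_0/n}+2y_0/n+2w$. Then

$$(u-w)^2\ge u(u-2w)\ge2(\sigma^2+u)y_0/n.$$

Thus $nP_n(A_t)\ge\alpha n+2\ge l$, and so $\alpha_t\le\alpha+u$, for every $t$. Since $\sqrt{y_0}\le\sqrt\Lambda+1$, this $u$ has the required size.

For the other direction, apply the same argument to $1-V_t$ and $1-\alpha$, using $n+1-l\le(1-\alpha)n+2$. Finally, the bound at $x$ exceeds the bound at $0$ by at most $\sqrt{x/n}+Cx/n$, and integrating the tail gives (5). ∎

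**Proof of Theorem 2.** Work in the span of the functions $\kappa(X_j,\cdot)$, with the reproducing kernel norm, so that $|\mu(x)|\le\|\mu\|$. The step on batch $i$ is affine with linear part $I-H_i$, where $H_i=\sum_{j\in\mathcal B_i}\kappa(X_j,\cdot)\otimes\kappa(X_j,\cdot)$. These operators satisfy the assumptions of Lemma A1. In its notation, $\mu_{t+1}=M\mu_t+\mu_1$, $\|M\|\le1$ and $\|\mu_1\|\le\Gamma$.

Fix an integer $t$ with $40R\le t<T$, and let $J=\lfloor t/(40R)\rfloor$. The $k$-th forward difference of the iterates at $t$ is $f_k=M^t(M-I)^{k-1}\mu_1$. For $2\le k\le J$, apply Lemma A1 to each of $k-1$ factors $M^{\lfloor t/(k-1)\rfloor}(I-M)$. This gives

$$\|f_k\|\le(2Rk/t)^{k-1}\Gamma,$$

which also holds for $k=1$.

Newton's polynomial $q(s)=\sum_{k=1}^J\binom skf_k$ equals $\mu_{t+s}-\mu_t$ at $s=0,\ldots,J$. For complex $|s|\le2J$, we have $|\binom sk|\le(3eJ/k)^k$, and therefore

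$$\|q(s)\|\le3eJ\,\Gamma\sum_{k\ge1}(6eRJ/t)^{k-1}\le6eJ\,\Gamma\le T\Gamma.$$

For independent $Z,Z'$, let $r(s)=Y-\mu_t(X)-q(s)(X)$, and define $r'(s)$ in the same way from $Z'$. By continuity, each crossing between epochs $t$ and $t+J$ gives a distinct zero of $|r|-|r'|+\epsilon(\xi-\xi')$ in $(0,J)$. This is a zero of one of the four polynomials

$$h=\pm r\pm r'+\epsilon(\xi-\xi').$$

Each satisfies $|h(s)-h(0)|\le2T\Gamma$ for $|s|\le2J$. By (T3), it has at most $\log_2(1+2T\Gamma/|h(0)|)$ such zeros. Since $\xi$ is uniform, $\mathbb P[|h(0)|\le v\mid\mathcal F]\le2v/\epsilon$ for all $v>0$. The expected number of crossings in the window is thus at most

$$4\int_0^1\log_2\left(1+\frac{4T\Gamma}{\epsilon v}\right)dv\le C\log\left(2+\frac{T\Gamma}\epsilon\right).$$

The first $\lceil40R\rceil$ epochs contribute at most one crossing each. Since $J\ge t/(80R)$, the remaining epochs are covered by at most $CR\log(2T)$ consecutive windows. ∎

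In the constructions below, some feature vectors include an independent uniform *tag*. A kernel term proportional to $\mathbf 1[x=x']$ then lets the model memorize a training point without affecting any other point. We ignore the null event that two tags coincide.

**Proof of Theorem 3(a).** Apply Lemma A2 with $c=\min\{c_0,1/100\}$, and take $\Delta$ and $a$ from Lemma A3. Note that $\Delta=(1+o(1))\Delta(\log^2T)$.

*Construction.* Let $Y=1$. The feature vector $X$ consists of a tag, a uniform $\rho\in\Omega$, and a vector $g$ of $K$ Bernoulli$(a)$ variables, all independent. Put

$$\tau=n^{-2c},\qquad\eta=n^{-3/4},\qquad\delta=\eta/(m\tau),$$

$$\lambda(x)=1-e^{-\rho},\qquad v(x)=g-a\mathbf 1+\tau|\Omega|\lambda(x)\beta_\rho,$$

$$\kappa(x,x')=\lambda(x)\mathbf 1[x=x']+\delta\langle v(x),v(x')\rangle.$$

Here $n^{-c}/2\le\lambda\le2/3$. The last term of $v$ has entries at most $|\Omega|n^{-c}$ in absolute value, so $\|v\|_\infty\le2$. The Gram matrix has norm at most $2/3+4K\delta m\le1$ for large $n$, so training is stable.

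Let $\psi_t(\lambda)=(1-(1-\lambda)^t)/\lambda\le2n^c$. Since $\sum_\rho\beta_\rho=b(0)=0$,

$$\mathbb E[\psi_t(\lambda)v]=\tau\sum_\rho\beta_\rho(1-e^{-\rho t})=-\tau b(t).\tag{A1}$$

Taking $t=1$ shows that $\mathbb Ev=0$.

*Training.* Write $\mu=\sum_jw_j\kappa(X_j,\cdot)$. A visit to example $j$ makes the update

$$w_j\leftarrow(1-\lambda_j)w_j+1-\delta\Big\langle v_j,\sum_iw_iv_i\Big\rangle.$$

While $\max_i|w_i|\le4n^c$, the last term has absolute value at most $16Kn^{3c-3/4}\le n^{-2/3}$. By induction, $|w_j-\psi_t(\lambda_j)|\le2n^{c-2/3}$ after $t$ visits, and the bound $4n^c$ persists.

Let $\theta_t=-(m\tau)^{-1}\sum_jw_jv_j$ at the end of epoch $t$. Group the training points by $\rho$ and apply Chebyshev's inequality to each of the $K|\Omega|$ averages of $v_k\mathbf 1[\rho=\rho_0]$. These averages do not depend on $t$, so (A1) gives

$$\max_t\|\theta_t-b(t)\|_1=O_P\big(K|\Omega|n^{3c-1/2}\big)=o_P(1).$$

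The residual at a new point $x$ is $1+\eta\langle v(x),\theta_t\rangle$.

*Selection.* Let $G=a\mathbf 1-P_ng$. By (T5), both $\max_kG_k$ and $\|G\|_\infty$ are $(1+o_P(1))\Delta$. The last term of $v$ is centered, so

$$\|P_nv+G\|_\infty=O_P(K|\Omega|n^{-c-1/2})=o_P(\Delta).$$

As $\eta=o(\Delta)$, the hold-out mean squared error is

$$1-2\eta\big(\langle G,b(t)\rangle+o_P(\Delta)\big),$$

uniformly in $t$. By Lemma A2(iii), $\langle G,b(\hat t)\rangle\ge(1-o_P(1))\Delta$. By (ii), $b(\hat t)=se_k+o(1)$ for some $k$ and $s\in[0,1]$. Together, these force $s=1-o_P(1)$ and $G_k\ge(1-o_P(1))\Delta$.

Since $\epsilon=o(\eta)$, it follows that $S_{\hat t}=1+\eta(g_k-a+o_P(1))$, uniformly over new points. With probability tending to one, $\{g_k=1\}$ is therefore an upper level set. Its probability is $a$ and its empirical deficit is $G_k$. Theorem 2 gives $D=O(\log^3n)$, because $L\le1$ and $B\le m$. Lemma A3 completes the proof. ∎

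**Proof of Theorem 3(b).** Apply Lemma A2 with $c=1/100$, and take $\Delta,a,g$ as above.

*Construction.* Let $s\in[0,1]^K$ be a deterministic vector chosen below, and write $\circ$ for the entrywise product. Put

$$\pi=n^{-3/2},\qquad q=\lceil n^{5/2}\rceil,\qquad\delta^2=n^{-3/4}/m,\qquad h_\rho=\frac{\rho|\Omega|}{\pi mq}.$$

There are two kinds of observations, both with features in $\mathbb R^\Omega$.

- A *driver* occurs with probability $\pi$. It has a uniform $\rho\in\Omega$, feature $\sqrt{h_\rho}\,e_\rho$ and outcome $\sqrt{h_\rho}/\delta=o(1)$.
- A *probe* occurs otherwise. It has a tag, a vector $g$, outcome $1$ and feature $\delta v$, where $v_\rho=-\langle s\circ(\mathbf 1-g),\beta_\rho\rangle$. Thus $\|v\|_1\le n^c$.

The kernel is the inner product of features, plus $\frac12\mathbf 1[x=x']$ for probes. Bounding the inner product part by its trace, the Gram matrix has norm at most $1/2+n^{2c-3/4}+|\Omega|/n\le1$.

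*Training.* Let $\phi/\delta$ be the weight vector on $\mathbb R^\Omega$, and let $w_j$ be the kernel coefficient of probe $j$. Then $\phi=\phi'+\delta^2\sum_jw_jv_j$, where $\phi'$ collects the driver updates. If there are $N_\rho$ training drivers of type $\rho$, and $\lambda_\rho=h_\rho N_\rho\le1$, one epoch gives

$$w_j\leftarrow w_j/2+1-\langle v_j,\phi\rangle,\qquad\phi'_\rho\leftarrow\phi'_\rho+\lambda_\rho(1-\phi_\rho).$$

By induction on $t$, we have $\|\phi\|_\infty\le2$ and $|w_j|\le6n^c$, and both $\|\phi-\phi'\|_\infty$ and $|\phi'_\rho-1+(1-\lambda_\rho)^t|$ are at most $6n^{2c-3/4}$.

Since $\pi m\ge n^{3/2}$, Chebyshev's inequality gives

$$-\log(1-\lambda_\rho)=(\rho/q)\big(1+O_P(|\Omega|n^{-3/4})\big),$$

uniformly in $\rho$. Also, $\sup_{t\ge0}|e^{-xt}-e^{-x't}|\le|\log(x/x')|$ for $x,x'>0$. Thus $\phi_\rho=1-e^{-\rho t/q}+O_P(n^{2c-3/4})$. Uniformly in $t$ and $g$, a new probe therefore has residual

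$$1-\langle\mathbf 1-g,z_t\rangle+o_P(n^{-1/2}),\qquad z_t=s\circ b(t/q).\tag{A2}$$

*Equalizing the risks.* Define

$$F(z)=\mathbb E(1-\langle\mathbf 1-g,z\rangle)^2,\qquad f(u)=F(ue_k)=a+(1-a)(1-u)^2.$$

The function $F$ is $C$-Lipschitz in $\ell_1$ on $\{\|z\|_1\le2\}$, and $f$ is strictly decreasing on $[0,1]$.

Let $I_k=\{t\le T:b_k(t/q)\ge1/4\}$. Since $T\ge qn^c$, Lemma A2 shows that

$$\min_{t\in I_k}F(s\circ b(t/q))=f(s_k)+o(1),$$

uniformly in $s$ and $k$. These minima are continuous in $s$. By (T6), we can choose $s$ so that all of them equal $f(1/2)$ exactly. An epoch outside every $I_k$ has $F(z_t)\ge f(1/4)-o(1)$.

Hence $F(z_t)\ge f(1/2)$ for all $t$, with equality at some $t_k\in I_k$ for each $k$. By Lemma A2(ii), any epoch with $F(z_t)=f(1/2)+o(1)$ has $z_t=e_k/2+o(1)$ for some $k$. In particular, $z_{t_k}=e_k/2+o(1)$.

*Selection.* Condition on the hold-out set containing no drivers, which has probability tending to one. Let $\hat F$ be the empirical version of $F$, and let $G=a\mathbf 1-P_ng$.

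By Hoeffding's inequality, all coefficients of the quadratic polynomial $\hat F-F$ are simultaneously $O_P(\Delta)$. It is therefore $O_P(\Delta)$-Lipschitz on $\{\|z\|_1\le2\}$. Its value at $e_k/2$ is $-\frac34G_k$. Comparing $\hat t$ with the epochs $t_k$, and using (A2) and (T5), gives

$$\hat F(z_{\hat t})\le f(1/2)-\tfrac34\Delta+o_P(\Delta).$$

It follows that $F(z_{\hat t})=f(1/2)+O_P(\Delta)$, so $z_{\hat t}=e_k/2+o_P(1)$ for some $k$. Then

$$\hat F(z_{\hat t})\ge f(1/2)-\tfrac34G_k-o_P(\Delta),$$

and so $G_k\ge(1-o_P(1))\Delta$.

At epoch $\hat t$, probes with $g_k=1$ have residual $1+o_P(1)$. Other probes have residual $1/2+o_P(1)$, and drivers have residual $o(1)$. As $\epsilon\le1/4$, the first group is an upper level set with probability tending to one. It has probability $(1-\pi)a=a+o(\Delta)$ and empirical mass $a-G_k$. Theorem 2 gives $D=O(\log^2n)$, and Lemma A3 applies. ∎

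**Proof of Theorem 4.** Let $d=\lceil\log^3n\rceil$, $\delta=m^{-3}$, $\beta=m^{-4}$, $\eta=\delta\beta$ and $\Delta=\Delta(T)$.

*Construction.* Let $J$ be uniform on $\{1,\ldots,d\}$. There are three kinds of observations.

- A *driver* occurs with probability $d\log^2n/m$. It has feature $e_J\in\mathbb R^d$ and outcome $\beta\zeta$, with $\zeta$ an independent Bernoulli$(\alpha)$ variable.
- A *timer* occurs with probability $1/\log n$ and has outcome $1$. Its role is to rule out the first epoch.
- A *probe* occurs with the remaining probability $p=1-o(1)$. It has a tag, outcome $1$ and feature $\delta v_J$, where $v_J=\mathbf 1/d-e_J$.

Among drivers and probes, the kernel is the inner product of features, plus $(1-\delta^2\|v_J\|_2^2)\mathbf 1[x=x']$ for probes. It equals $1/m$ between timers, and zero between a timer and any other observation. Thus $\kappa(x,x)\le1$, and training with batch size one is stable.

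By Chernoff's inequality, with probability at least $1-1/n$, every coordinate has between $\frac12\log^2n$ and $2\log^2n$ training drivers. On this event $L\le3\log^2n$. With a fixed order, Theorem 2 then gives $D=O(\log^5n)$, and (5) proves part (b). For part (a), we work on the same event.

*Training.* Let $\theta\in\mathbb R^d$ be the weight vector. A driver step resets $\theta_J$ to $\beta\zeta$. A probe step with residual $r$ adds $\delta rv_J$ to $\theta$ and makes that probe's own residual zero.

While $\|\theta\|_\infty\le5m\delta$, a probe has $|r|\le2$ at its first visit and $|r|\le20m\delta^2$ at later visits. Each coordinate is reset in every epoch, so by induction $\|\theta\|_\infty\le\beta+4m\delta\le5m\delta$ at all times.

Let $\zeta_{tj}$ belong to the last driver of coordinate $j$ visited in epoch $t$, and let $\bar\zeta_t$ be the average over $j$. At the end of an epoch $t\ge2$, we have $|\theta_j-\beta\zeta_{tj}|\le20m^2\delta^3$. A new probe then has residual

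$$1+\eta\big(\zeta_{tJ}-\bar\zeta_t+O(m^{-3})\big).\tag{A3}$$

Given the training data, the $\zeta_{tj}$ are independent Bernoulli$(p_j)$ variables, where $p_j$ is the fraction of drivers of coordinate $j$ with $\zeta=1$. Hoeffding's inequality gives $\max_j|p_j-\alpha|=o_P(1)$. Since $\log T=o(d)$, it also gives $\max_t|\bar\zeta_t-\alpha|=o_P(1)$.

*Selection.* Let $\hat p_j$ be the hold-out fraction of probes with $J=j$, and let $\hat p=\sum_j\hat p_j$. Put

$$z_j=\hat p/d-\hat p_j,\qquad W_t=\sum_jz_j\zeta_{tj}.$$

For $t\ge2$, drivers have squared residual at most $4\beta^2\le4\eta/n$. By (A3), the hold-out mean squared error is

$$\hat p-2\eta W_t+O(\eta/n)+\hat p_0(1-1/m)^{2N_0t},$$

where $\hat p_0$ is the hold-out fraction of timers and $N_0$ is their number in the training set.

With probability tending to one, the timer term is at least $1/(2\log n)$ at $t=1$, and is $o(\eta/n)$ for $t\ge T/2$. At $t=1$, the probes contribute at least $\hat p-20m\delta^2$. Hence, with probability tending to one,

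$$\hat t\ge2\qquad\text{and}\qquad W_{\hat t}\ge\max_{t\ge T/2}W_t-O(1/n).$$

The vector $z$ is the hold-out average of the centered vectors $v_J\mathbf 1[\text{probe}]$. In the expansion of $\|z\|_2^2$, the diagonal terms sum to $\hat p(1-1/d)/n$. The other terms have mean zero and total variance at most $2/(n^2d)$. So $\|z\|_2^2=(1+o_P(1))/n$. Bernstein's inequality gives $\|z\|_\infty=O_P(\sqrt{\log d/(nd)})$.

Given all the data, the $W_t$ are therefore i.i.d. with variance $(1+o_P(1))\alpha(1-\alpha)/n$, and their summands are $o_P(1/\sqrt{n\log T})$. Their mean $\sum_jp_jz_j$ is $O_P(n^{-1/2})$, because given the training data it is an average of $n$ centered bounded variables. Now (T5) yields $W_{\hat t}\ge(1-o_P(1))\Delta$.

*Coverage.* Let $E_t=\{\text{probe},\ \zeta_{tJ}=1\}$. Uniformly in $t$,

$$(P-P_n)(E_t)=W_t+(p-\hat p)\bar\zeta_t=W_t+O_P(n^{-1/2}).$$

Let $A_t$ be an upper level set of $S_t$ with probability $a=\alpha+(1-\gamma)\Delta$. By (A3) and $\epsilon=o(\eta)$, probes in $E_t$ have larger scores than all other probes when $t\ge2$. So $E_t$ and the probe part of $A_t$ are nested. Both have probability $\alpha+o_P(1)$, uniformly in $t$, and non-probes have mass $o(1)$. Thus $\max_{t\ge2}P(A_t\triangle E_t)=o_P(1)$.

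These sets are determined by $\mathcal F$. Bernstein's inequality and a union bound give

$$\max_{t\ge2}\big|(P-P_n)(A_t)-(P-P_n)(E_t)\big|=o_P(\Delta).$$

Lemma A3, with $K=T$, now gives the lower bound in (a). The upper bound follows from (5) and $D<T$. ∎

**Proof of Corollary 1.** For (a), Theorem 2 with $L\le B$ and $\Gamma\le m$ gives $D=O(\log^2T)$. For (b), use $D<T$. In both cases, (5) gives the upper bound. Theorems 3 and 4 give the lower bounds. ∎

**Proof of Lemma A1.** Fix a complex unit vector $x_0$. Put $y_i=H_ix_{i-1}$, $x_i=x_{i-1}-y_i$ and $z=\langle Mx_0,x_0\rangle$. Let $E_i=\langle y_i,x_{i-1}\rangle\ge0$ and $E=\sum_iE_i$.

Since $\|y_i\|^2\le E_i$, we have $\|x_{i-1}\|^2-\|x_i\|^2\ge E_i$. Hence

$$E\le1-\|Mx_0\|^2\le2(1-|z|).$$

For any index set $\mathcal I$ and unit vector $v$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{i\in\mathcal I}\langle y_i,v\rangle\Big|\le\sum_{i\in\mathcal I}\sqrt{E_i\langle H_iv,v\rangle},\qquad\text{so}\qquad\Big\|\sum_{i\in\mathcal I}y_i\Big\|^2\le L\sum_{i\in\mathcal I}E_i.$$

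Now $1-z=\sum_i\langle y_i,x_0\rangle=E+\sum_{i'<i}\langle y_i,y_{i'}\rangle$. Halve $\{1,\ldots,B\}$ recursively, and group the pairs $i'<i$ by the split that separates them. By the last display, each of the $\lceil\log_2B\rceil$ levels contributes at most $LE/2$ in absolute value. Therefore

$$|1-z|\le RE/2\le R(1-|z|).$$

This gives $|z^t(1-z)|\le R|z|^t(1-|z|)\le R/(et)$. The claim follows from (T2), because $1+\sqrt2<e$. ∎

**Proof of Lemma A2.** Put

$$N=\lfloor(c/2)\log n\rfloor,\qquad K_1=\left\lfloor\frac N{\log N}\right\rfloor,\qquad K_2=\left\lfloor\frac{c\log n}{16\log N}\right\rfloor,\qquad K=K_1K_2.$$

Divide $[0,1]$ into $K_1$ equal intervals. Let $\varphi:[0,1]\to\mathbb R^{K_1}$ move at constant speed from $0$ to $e_j$ and back on the $j$-th interval. It is $2K_1$-Lipschitz in $\ell_1$. By (T4), a polynomial curve $p$ of degree at most $N$ satisfies $\sup\|p-\varphi\|_1=o(1)$. After subtracting an affine function of size $o(1)$, we may assume $p(0)=p(1)=0$.

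Again by (T4), $\|p'\|_1\le4N^2$, so

$$\|p(e^{-w})\|_1\le4N^2\min\{w,1/w\},\qquad w>0.\tag{A4}$$

Each coordinate of $p$ is bounded by $2$, so its Chebyshev coefficients are bounded by $4$. The monomial coefficients of the $i$-th Chebyshev polynomial on $[0,1]$ have absolute sum at most $(3+2\sqrt2)^i\le6^i$. Those of each coordinate of $p$ therefore have absolute sum at most $6^{N+1}=O(n^{0.9c})$.

Let $\nu_r=N^{-8r}$ and

$$\tilde b(u)=\big(p(e^{-\nu_1u}),\ldots,p(e^{-\nu_{K_2}u})\big)\in\mathbb R^K.$$

This is a sum of exponentials with rates $i\nu_r\in[n^{-c/2},1]$, for $1\le i\le N$ and $r\le K_2$. For any $u>0$, at most one $r$ has $\nu_ru\in(N^{-4},N^4]$. By (A4), the other blocks have total norm $O(N^{-2})$. This proves (ii) for $\tilde b$.

Given $r$ and the midpoint $x_j$ of the $j$-th interval, take $u=\lceil\nu_r^{-1}\log(1/x_j)\rceil\le n^c$. Then $|e^{-\nu_ru}-x_j|\le N^{-8}$ and $\nu_ru\in(N^{-4},N^4]$. This proves (iii) for $\tilde b$.

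Finally, $\tilde b(0)=0$, and $\|\tilde b(1)\|_1=o(1)$ by (A4). The curve

$$b(u)=\tilde b(u)-\tilde b(1)\,\frac{e^{-u/2}-e^{-u}}{e^{-1/2}-e^{-1}}$$

is uniformly within $o(1)$ of $\tilde b$ and satisfies (i). It has at most $NK_2+2\le\log^2n$ rates, and its coefficients have total norm $O(Kn^{0.9c})\le n^c$. ∎

**Proof of Lemma A3.** With probability tending to one,

$$P_n(A)\le\alpha-\gamma\Delta/2<\alpha-1/n<l/n.$$

On this event, fewer than $l$ hold-out scores exceed $s$. Hence $Q_{\hat t}\le s$ and $\alpha_{\hat t}\ge P(A)$. By (5), $\mathbb E(\alpha_{\hat t}-\alpha)^2=O(\Delta^2)$. The Cauchy–Schwarz inequality then shows that the complementary event contributes $o(\Delta)$ to $\mathbb E[\alpha_{\hat t}]-\alpha$. ∎
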